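# Exact Asymptotics for the Weight Decision Rule in Two Small-Error Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide by non-adaptive group tests whether a random defective set has at most $s$ or at least $s+c$ elements, one may compare the number of positive responses with a threshold. D'yachkov, Polyanskii, Shchukin and Vorobyev showed that, for $c=o(s)$, this *weight decision rule* attains error probability $e^{-L}$ with $(2e^2+o(1))s^2L/c^2$ tests. They lowered the constant to $4$ for $c=1$, while their converse has order only $sL/c$. We find how much can be gained by a better testing matrix. Let $s\to\infty$, let the population have at least $s^5$ elements, and assume $c\le s/\ln^2s$ and $\ln s+c^2/s\ll L\ll\sqrt{cs}$. Then the optimal number of tests for this rule is $(3.088\ldots+o(1))s^2L/c^2$ if $L\gg c$, and $(4+o(1))s^2L/c^2$ if $L\ll c$. For every error probability below an absolute constant, we also show that the rule needs order $s^2L/c^2$ tests up to a factor $\ln^3(s/c)$, provided that $s/c$ and the population are large.

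## I. Introduction

A group test, introduced by Dorfman [1], reports whether a chosen subset of a population contains a defective element. Most of the theory concerns identifying the defectives [2]. Sometimes it is enough to know whether there are too many of them, and then the number of tests need not grow with the population. The simplest decoder for this task counts the positive responses and compares the count with a threshold. This paper is about the limits of that decoder.

### A. Related work

The threshold decoder was proposed in [3] for $s$ versus $s+1$ defectives. It was extended to arbitrary gaps in [4], where it is called the weight decision rule (WDR). The upper bounds of these papers are quadratic in $s/c$, the lower bound of [4] is linear, and narrowing this gap is posed there as a problem.

For unrestricted decoders, Ambainis, Belovs, Regev and de Wolf [5] studied the same question under the name of gapped group testing. Bshouty et al. [6] treated exact adaptive counting, and [7] treats non-adaptive estimation within a constant factor. The converses in these works apply to all decoders, so they cannot measure the cost of using only the weight. We know of no earlier lower bound that does so for a positive error probability.

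Our question also resembles that of the optimal constant in the Johnson–Lindenstrauss lemma, which is $4$ [8]. That result relies on linearity and rotation invariance, neither of which is available here.

### B. Our contribution

Our main result is a converse for the WDR that holds for every testing matrix. In the range stated in the abstract, it gives the exact leading constant both for $L\gg c$ and for $L\ll c$. In particular, for $c=1$, $\ln s\ll L\ll\sqrt s$ and a population of size at least $s^5$, the constant $4$ of [3], [4] can be replaced by $3.088\ldots$ and by nothing smaller.

The proof perturbs the law of $s$ defectives so that they share fewer tests, and the law of $s+c$ defectives so that they share more. Both perturbations are built from the orthogonal projection onto the row space of the matrix. If there are too few rows, the perturbations are so mild that errors remain unlikely. Yet, up to a negligible term, every test is then at least as likely to be positive with $s$ defectives as with $s+c$, which is a contradiction.

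A second converse loses logarithmic factors but covers all sufficiently small error probabilities when $s/c$ and the population are large.

### C. Application

The WDR suits systems in which the responses are merely added up, such as the circuit monitoring considered in [3]. In the two regimes above, our results show that sparse random matrices are asymptotically the best choice for such a system. Any further saving in the leading term requires a different decoder.

### D. Outline

Section II fixes the model, and Section III collects known results. The theorems are stated in Section IV, compared with published numerical values in Section V, and proved in Section VI. Section VII lists what remains open.

## II. Problem Setup

### A. Notation

We write $[t]\triangleq\{1,\dots,t\}$, and $f\ll g$ means $f=o(g)$. For an error level $\varepsilon\in(0,1)$, put $L\triangleq\ln(1/\varepsilon)$. Define
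$$I(u)\triangleq u\ln u-u+1,\qquad \gamma\triangleq\min_{r>1}\frac{r^2}{2I(r)}=3.088\ldots,$$
with $I(0)=1$. The minimum is attained at the root $r_*=4.921\ldots$ of $r\ln r=2(r-1)$.

### B. Non-adaptive group testing model

A testing matrix $X\in\{0,1\}^{N\times t}$ describes $N$ tests on $t$ elements. Its $j$th row is the indicator of a set $A_j\subseteq[t]$. For a defective set $\mathcal S\subseteq[t]$, the weight of the response vector is
$$W(\mathcal S)\triangleq|\{j:A_j\cap\mathcal S\ne\emptyset\}|.$$
We use the same notation when $\mathcal S$ is a sequence, possibly with repetitions.

### C. Hypothesis testing model

Given positive integers $s$ and $c$, we test $H_0:|\mathcal S|\le s$ against $H_1:|\mathcal S|\ge s+c$. Sets of equal size are equiprobable, and the law of $|\mathcal S|$ is arbitrary. The WDR with integer threshold $T$, $0\le T<N$, accepts $H_0$ if and only if $W(\mathcal S)\le T$.

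Let $\mathcal S_n$ be a uniformly random $n$-subset of $[t]$. Since $W$ is monotone, the worst sizes are $s$ and $s+c$ [4, Proposition 4]. So the universal error probability of [4] is at most $\varepsilon$ exactly when
$$\Pr\{W(\mathcal S_s)>T\}\le\varepsilon,\qquad \Pr\{W(\mathcal S_{s+c})\le T\}\le\varepsilon. \tag{1}$$

**Definition 1.** $N_W=N_W(s,c,\varepsilon,t)$ is the least $N$ for which some $(N\times t)$ matrix and some threshold satisfy (1).

## III. Related Results

### A. The weight decision rule

For $c=o(s)$, random Bernoulli matrices give $N_W\le(2e^2+o(1))s^2L/c^2$ [4, Theorem 2]. For $c=1$, constant-weight matrices give the constant $4$; see [3] and [4, Theorem 3]. For large $t$ and $\varepsilon\to0$, every decision rule needs $(1-o(1))(s/c)\log_2(1/\varepsilon)$ tests [4, Corollary 1].

### B. Unrestricted decision rules

At constant error and with adaptivity allowed, the optimal number of tests is $\min\{s,s^2/c^2\}$ up to logarithmic factors, for $c\le s$ [5].

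Without adaptivity, $O(s\ln(s/\varepsilon))$ tests suffice for every $c$ and $\varepsilon\le1/2$. This follows from the hashing idea used in [6]. Merge the elements at random into $m=\lceil(s+1)^2/\varepsilon\rceil$ classes, and put each class into each test with probability $1/(s+1)$. Accept $H_0$ if at most $s$ classes avoid all negative tests. This rule is monotone, and its two average error probabilities sum to at most
$$me^{-N/(e(s+1))}+\binom{s+1}2\Big/m.$$
The sum is at most $\varepsilon$ once $N\ge e(s+1)\ln(2m/\varepsilon)$. Hence a converse quadratic in $s$ must use the form of the WDR.

### C. Three known inequalities

**Proposition 1** (Freedman [9]). Let a real martingale start at $0$, have increments of absolute value at most $b$, and have conditional variances summing to at most $v$. The probability that it ever reaches $u>0$ is at most $\exp(-u^2/(2v+2bu))$.

**Proposition 2** (Alon [10]). Let $m^{-1/2}\le\alpha<1/4$. A real $m\times m$ matrix with unit diagonal and all other entries in $[-\alpha,\alpha]$ has rank $\Omega\big(\ln m/(\alpha^2\ln(1/\alpha))\big)$.

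**Proposition 3** (Burkholder–Rosenthal inequality, see Pinelis [11]). There is an absolute constant $C_1$ with the following property. If $D_i$ are martingale differences in a Hilbert space and $\|D_i\|\le b$, then
$$\Big(\mathbb E\Big\|\sum_iD_i\Big\|^4\Big)^{1/4}\le C_1\Big(\mathbb E\Big(\sum_i\mathbb E\big[\|D_i\|^2\mid\mathcal F_{i-1}\big]\Big)^2\Big)^{1/4}+C_1b.$$

## IV. Main Results

### A. Lower bounds on the number of tests

**Theorem 1.** Let $s\to\infty$, and let $c$, $L$, $t$ depend on $s$ so that
$$c\le\frac{s}{\ln^2s},\qquad \ln s+\frac{c^2}s\ll L\ll\sqrt{cs},\qquad t\ge s^5. \tag{2}$$

(a) We have $N_W\ge(\gamma-o(1))\,s^2L/c^2$.

(b) If also $L\ll c$, then $N_W\ge(4-o(1))\,s^2L/c^2$.

The next bound is less precise, but it includes constant error probability and the limit $\varepsilon\to0$ with $s$ fixed.

**Theorem 2.** There are absolute constants $a,\varepsilon_0,K_0>0$ such that the following holds. Let $s\ge K_0c$, $\varepsilon\le\varepsilon_0$ and $t\ge(s+c)^2/\varepsilon$, and put $\ell\triangleq\ln(s/c)$.

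(a) If $L\ge9\ell$, then $N_W\ge a\,s^2L/(c^2\ell)$.

(b) In all cases, $N_W\ge a\,s^2/(c^2\ell^2)$.

Consequently, $N_W\ge a\,s^2L/(9c^2\ell^3)$ under these assumptions.

**Remark 1.** Take $c=1$ in Theorem 2 and compare with Section III-B. The WDR needs more tests than the best rule by a factor of at least $s/\ln^{O(1)}s$, whatever matrix it uses.

### B. Upper bound on the number of tests

**Theorem 3.** Let $t\ge s+c$.

(a) For all $s$, $c$ and $\varepsilon$,
$$N_W\le\left\lceil\frac{r_*L}{I(r_*)\,c}\right\rceil\cdot\left\lceil\frac{r_*}{c}\binom{s+c}2\right\rceil,$$
and this is achieved with no error under $H_0$. If $c\ll s$ and $c\ll L$, the right-hand side is $(\gamma+o(1))s^2L/c^2$.

(b) If $1+c^2/s\ll L\ll c$, then $N_W\le(4+o(1))s^2L/c^2$.

**Remark 2.** The matrices in Theorem 3 are a block version of the constant-weight ensemble of [3]. The saving in (a) comes from setting the threshold at the largest weight that $s$ defectives can produce. This choice is already visible in the numerical optimization of [3]; see Section V.

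Theorems 1 and 3 together give the exact asymptotics.

**Corollary 1.** Under the assumptions (2),
$$N_W=(1+o(1))\,\frac{s^2L}{c^2}\cdot\begin{cases}\gamma&\text{if }L\gg c,\\ 4&\text{if }L\ll c.\end{cases}$$

For example, let $c=\lfloor\sqrt s\rfloor$ and $t\ge s^5$. The optimal constant is $4$ for $\ln s\ll L\ll s^{1/2}$, and it is $\gamma$ for $s^{1/2}\ll L\ll s^{3/4}$.

## V. Numerical Comparison

For $c=1$, Table 1 of [3] lists the optimized random coding exponent $E$ in bits, the relative column weight $Q$ and the relative threshold $\tau$. We rescale some of these values below. The last column gives the limits for the construction of Theorem 3(a).

| $s$ | 2 | 4 | 6 | 8 | Theorem 3(a) |
|---|---|---|---|---|---|
| $\log_2e/(s^2E)$ | 2.61 | 2.90 | 2.97 | 3.01 | $\gamma\approx3.09$ |
| $s^2Q$ | 0.41 | 0.41 | 0.41 | 0.41 | $2/r_*\approx0.41$ |
| $\tau/(sQ)$ | 1.00 | 1.00 | 1.00 | 0.99 | $1$ |

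The parameters agree closely even for small $s$. The tabulated values refer to fixed $s$ and $N\to\infty$, which is outside the range of Theorem 1.

## VI. Proofs of Main Results

### A. Proof of Theorem 1

The constant $\gamma$ enters through a scalar inequality. For $z\ge-1$ put
$$J(z)\triangleq\int_0^1\frac{1-\theta}{1+\theta z}\,d\theta .$$
Then $I(1+z)=z^2J(z)$, the function $J$ is decreasing, and $J(-1)=1$.

**Lemma 1.** There is a function $\psi:\mathbb R\to[-1,\infty)$ such that $\psi(z)$ lies between $0$ and $z$, $\psi(z)=z/2$ for $|z|\le1$, and
$$\psi(z)-\psi(-z)=z,\qquad I(1+\psi(z))\le\frac{z^2}{2\gamma}.$$

*Proof.* For $z>1$ set $\psi(-z)=-\min\{1,0.4z\}$ and $\psi(z)=z+\psi(-z)$. Only the last inequality needs checking. Note that $1/(2\gamma)\ge I(5)/25>0.16$.

- For $|z|\le1$, we have $I(1+z/2)\le I(1/2)z^2\le0.16z^2$.
- For $z>1$, we have $I(1+\psi(-z))\le\psi(-z)^2\le0.16z^2$.
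- For $1<z<2.5$, we have $I(1+\psi(z))=I(1+0.6z)\le I(1.6)z^2\le0.16z^2$.
- For $z\ge2.5$, we have $I(1+\psi(z))=I(z)\le z^2/(2\gamma)$ by the definition of $\gamma$. ∎

Suppose that the theorem is false. Then, along a subsequence, there are matrices satisfying (1) with $N\le\beta s^2L/c^2$, where $\beta$ is a constant and $2\kappa\beta<1$. Here $\kappa=1/(2\gamma)$ in case (a), and $\kappa$ is a constant slightly above $1/8$ in case (b). Fix $\delta\in(0,1/4)$ so small that
$$K\triangleq4\beta(\kappa+\delta)\Big(\frac{1+\delta}{1-\delta}\Big)^2<2-6\delta. \tag{3}$$
Implied constants may depend on $\beta$ and $\delta$, and $s$ is assumed large. Put $\sigma\triangleq\sqrt L/s$ and $\Lambda\triangleq(c+L)/s^2$. By (2),
$$(c+L)\frac{\ln s}s\to0,\qquad s^3\Lambda^2\ll\min\{c,L\},\qquad \Lambda\ll\sigma\ll1,\qquad N\le s^3. \tag{4}$$

Let $\mu$ be the uniform measure on $[t]$. We write $\mu(f)$ for the mean of $f$, and we use the inner product and norm of $L^2(\mu)$. A *kernel* is a symmetric function $g$ on $[t]^2$. It acts by $(gf)(x)=\mu(g(x,\cdot)f)$, and $\|g\|$ denotes its operator norm.

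**Step 1: two kernels.** Let $\Pi$ be the kernel of the orthogonal projection onto the span of $1_{A_1},\dots,1_{A_N}$. Then $\Pi(x,x)=\|\Pi(x,\cdot)\|^2$, and the mean of $\Pi(x,x)$ is at most $N$. So the set $\Gamma\triangleq\{x:\Pi(x,x)>6N/\delta\}$ has $\mu(\Gamma)\le\delta/6$. Define
$$\lambda\triangleq\frac{2(1+\delta)c}{(1-\delta)s^2},\qquad d(x,y)\triangleq\lambda\,\Pi(x,y)\,1\{x,y\notin\Gamma\}.$$
We have
$$\|d\|\le\lambda,\qquad \mu^{\otimes2}(d^2)\le\lambda^2N,\qquad \max_x\|d(x,\cdot)\|=O(\sigma),\qquad \max|d|=O(L/c). \tag{5}$$
Here and below, squares and other functions of kernels are taken entrywise.

Let $A$ be a nonempty test, and put $q=\mu(A)$ and $q'=\mu(A\cap\Gamma)$. Since $1_A$ lies in the range of $\Pi$,
$$\langle1_A,d1_A\rangle=\lambda\|\Pi1_{A\setminus\Gamma}\|^2\ge\lambda\frac{(q-q')^2}{q}\ge\lambda(q-2q'). \tag{6}$$

Set $g^\pm\triangleq(1-\delta)\psi(\pm d)$, so that $g^+-g^-=(1-\delta)d$. Each $g\in\{g^+,g^-\}$ satisfies
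$$g\ge-1+\delta,\qquad |g|\le|d|,\qquad I(1+g)\le\kappa d^2. \tag{7}$$
In case (a), the last inequality follows from Lemma 1. In case (b), it holds because $\max|d|\to0$ and $J(0)=1/2$.

Moreover, $g^\pm=\pm\frac{1-\delta}2d+\chi$ with $|\chi|\le d^2$. Thus $\max_x\mu(|\chi(x,\cdot)|)=O(\sigma^2)$. By the Schur test, $\|\chi\|=O(\sigma^2)$, and hence $\|g\|=O(\Lambda)$.

**Step 2: two perturbed laws.** For $\eta>0$ let
$$\phi(u)\triangleq\frac{u^{1+\eta}-1-(1+\eta)(u-1)}\eta\ge0,\qquad\phi''(u)=(1+\eta)u^{\eta-1}.$$
Fix $\eta=\eta(\delta)\le\delta/8$ so small that
$$\frac1v\,\phi''\Big(u+\theta\,\frac{z+r}v\Big)\le\frac1{1+\theta z}+\delta \tag{8}$$
whenever $z\ge-1+\delta$, $\theta\in[0,1]$ and $|u-1|,|v-1|,|r|\le\eta$. This is possible because the argument of $\phi''$ equals $(1+\theta z)(1+O(\eta/\delta))$, and $x^{\eta-1}\to x^{-1}$ uniformly on $[\delta,\infty)$ as $\eta\to0$.

We define laws $Q^+$ and $Q^-$ of a sequence $(\xi_1,\dots,\xi_n)\in[t]^n$ from the following data:
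$$\begin{aligned}
Q^+:&\quad n=s+c, && g=g^+, && \rho_0=1;\\
Q^-:&\quad n=s, && g=g^-, && \rho_0=1+\tfrac{3c}s\big(1_\Gamma-\mu(\Gamma)\big).
\end{aligned}$$
Given a probability density $\rho_i$, let $\Omega_i=\{x:|\rho_i(x)-1|\le\eta\}$ if this set has measure at least $1/2$, and let $\Omega_i=\emptyset$ otherwise. Let $P_i$ be the orthogonal projection onto the mean-zero functions supported on $\Omega_i$, and put $g_i\triangleq P_igP_i$. Draw $\xi_{i+1}$ with density $\rho_i$ and set
$$\rho_{i+1}\triangleq\rho_i+\frac{g_i(\xi_{i+1},\cdot)}{\rho_i(\xi_{i+1})}. \tag{9}$$
Martingale updates of the sampling density are familiar from predictive inference [12]. Freezing the coordinates that have moved too far is borrowed from discrepancy theory [13].

The kernel $g_i$ vanishes outside $\Omega_i^2$. On $\Omega_i^2$ it equals $g+r_i$, where $r_i(x,y)=\bar{\bar g}-\bar g(x)-\bar g(y)$. Here $\bar g=g1_{\Omega_i}/\mu(\Omega_i)$, and $\bar{\bar g}$ is the average of $\bar g$ over $\Omega_i$. Setting $r_i=0$ elsewhere, we get
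$$\max|r_i|=O(\sigma),\quad \mu^{\otimes2}(r_i^2)=O(\Lambda^2),\quad \max_x\|g_i(x,\cdot)\|=O(\sigma),\quad \|g_i\|=O(\Lambda). \tag{10}$$
Also $g_i1=0$, so (9) preserves the total mass. A value $\rho_i(x)$ changes only if both $x$ and $\xi_{i+1}$ lie in $\Omega_i$. In that case its new value is at least $1-\eta-(1-\delta+o(1))/(1-\eta)$. Therefore the construction is well defined, and always
$$\delta/2\le\rho_i\le O(1+L/c). \tag{11}$$

In the next two lemmas, $Q$ is either of the two laws, and $\mathcal F_i$ is generated by $\xi_1,\dots,\xi_i$.

**Step 3: unlikely events remain unlikely.**

**Lemma 2.** If $\mathcal E\subseteq[t]^n$ and $\mu^{\otimes n}(\mathcal E)\le\varepsilon$, then $Q(\mathcal E)=o(s^{-3})$.

*Proof.* Let $\Phi_i\triangleq\mu(\phi(\rho_i))$. Then $\Phi_0=O(c^2/s^2)=o(L/s)$. Write $\xi=\xi_{i+1}$. Taylor's formula gives $\Phi_{i+1}-\Phi_i=U+V$, where
$$U=\frac{(g_i\phi'(\rho_i))(\xi)}{\rho_i(\xi)},$$
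$$V=\int\frac{g_i(\xi,y)^2}{\rho_i(\xi)^2}\int_0^1(1-\theta)\,\phi''\Big(\rho_i(y)+\theta\frac{g_i(\xi,y)}{\rho_i(\xi)}\Big)\,d\theta\,d\mu(y).$$
On $\Omega_i$ we have $\phi'(\rho_i)^2=O(\phi(\rho_i))$. Together with $g_i1=0$, (10) and (11), this yields
$$\mathbb E[U|\mathcal F_i]=0,\quad |U|=O(\sigma\sqrt{\Phi_i}),\quad \mathbb E[U^2|\mathcal F_i]=O(\Lambda^2\Phi_i),\quad 0\le V=O(\sigma^2).$$
By (8), and then by (10), (7) and (5),
$$\begin{aligned}
\mathbb E[V|\mathcal F_i]&\le\mu^{\otimes2}\big(g_i^2\,(J(g)+\delta)\big)\\
&\le\mu^{\otimes2}\big(I(1+g)+\delta g^2\big)+O(\sigma\Lambda+\Lambda^2)\\
&\le(\kappa+\delta)\lambda^2N+o(\sigma^2)\ \le\ (K+o(1))\sigma^2.
\end{aligned}$$

Stop $\Phi_i$ when it first exceeds $3L/s$. The martingale part of the stopped process has increments $O(L/s^{3/2})$. Its conditional variances sum to $O(\Lambda^2L+s\sigma^4)=O(L^2/s^3)$. By Proposition 1, it stays below $\delta L/s$ with probability $1-e^{-\Omega(\sqrt s)}$. On this event,
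$$\Phi_i\le(K+o(1))\,i\sigma^2+(\delta+o(1))L/s<3L/s$$
for all $i\le n$. So the process is never stopped, and $\sum_{i<n}\Phi_i\le(1-2\delta)L$ by (3).

The density of $Q$ with respect to $\mu^{\otimes n}$ is $R=\prod_{i<n}\rho_i(\xi_{i+1})$. We have
$$\mathbb E[\rho_i(\xi_{i+1})^\eta\mid\mathcal F_i]=\mu(\rho_i^{1+\eta})=1+\eta\Phi_i.$$
Hence $R^\eta\exp(-\eta\sum_{i<n}\Phi_i)$ has $Q$-mean at most $1$. Markov's inequality gives
$$Q\{R>e^{(1-\delta)L}\}\le e^{-\eta\delta L}+e^{-\Omega(\sqrt s)}.$$
Therefore $Q(\mathcal E)\le e^{-\delta L}+e^{-\eta\delta L}+e^{-\Omega(\sqrt s)}$. This is $o(s^{-3})$ because $L\gg\ln s$. ∎

**Step 4: the probability that one test is negative.**

**Lemma 3.** Uniformly over sets $A$ with $0<q\triangleq\mu(A)\le8\ln s/(\delta s)$,
$$\ln Q\{\xi_1,\dots,\xi_n\notin A\}=n\ln\big(1-\mu(\rho_01_A)\big)+\binom n2\langle1_A,g1_A\rangle+o(cq).$$

*Proof.* By (4), $(c+L)q\to0$. Put $p_i\triangleq\mu(\rho_i1_A)$, which is $o(1)$ by (11). With $m_i\triangleq n-i-1$, define the functions
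$$y_i\triangleq\frac{g_i1_A}{(1-p_i)\rho_i},\qquad h_i\triangleq\frac{1-1_A}{1-p_i}\,(1-y_i)^{m_i}.$$
By (9), $1-p_{i+1}=(1-p_i)(1-y_i(\xi_{i+1}))$. So the following product telescopes:
$$(1-p_0)^n\prod_{i<n}h_i(\xi_{i+1})=1\{\xi_1,\dots,\xi_n\notin A\}. \tag{12}$$

From (10) and (11) we get $m_i\max|y_i|=O(\sqrt{Lq})=o(1)$ and $\mu(\rho_iy_i^2)=O(\Lambda^2q)$. Define $b_i$ by $1+b_i=\mu(\rho_ih_i)$. Expand $(1-y_i)^{m_i}=1-m_iy_i+O(m_i^2y_i^2)$ and use $g_i1=0$. This gives $b_i=O(s\Lambda q)$ and
$$\ln(1+b_i)=m_i\langle1_A,g_i1_A\rangle+O(s\Lambda qp_i+s^2\Lambda^2q). \tag{13}$$

Let $\tilde{\mathbb E}$ refer to the process that uses the same update (9) but draws $\xi_{i+1}$ with density $\rho_ih_i/(1+b_i)$. By (12),
$$Q\{\xi_1,\dots,\xi_n\notin A\}=(1-p_0)^n\,\tilde{\mathbb E}\prod_{i<n}(1+b_i). \tag{14}$$

We next show that, in this process, only a small part of $A$ is frozen. The conditional mean of $\rho_{i+1}-\rho_i$ is $g_ih_i/(1+b_i)$. Its norm is $O(\Lambda\sqrt q)$, because $g_i1=0$ and $\|(1-p_i)h_i-1\|=O(\sqrt q)$. So $\rho_i-1$ is the sum of three terms:

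- the initial deviation, whose square is $O(c^2/s^2)=O(L/s)$ at every point;
- the accumulated drift, whose squared norm is $O(s^2\Lambda^2q)=O(qL/s)$ by (4);
- a martingale, whose second moment at every point is $O(s\sigma^2)=O(L/s)$, by (10), (11) and $h_i=O(1)$.

It follows that
$$\tilde{\mathbb E}\,\mu\big(1_A(\rho_i-1)^2\big)=O(qL/s),\qquad \tilde{\mathbb E}\|\rho_i-1\|^2=O(L/s).$$
By Markov's inequality, the second bound shows that $\Omega_i=\emptyset$ with probability $O(L/s)$. Put $F_i\triangleq\mu(A\setminus\Omega_i)$. The first bound then gives
$$\tilde{\mathbb E}F_i=O(qL/s),\qquad \tilde{\mathbb E}p_i=O(q). \tag{15}$$

Let $f=P_i1_A$. Then $1_A-f=1_{A\setminus\Omega_i}+\zeta1_{\Omega_i}$ for a number $\zeta\in[0,2q]$. Also $|f|\le1$, $\|f\|\le\sqrt q$ and $\mu(|f|)\le2q$. We estimate the $d$-part of $g$ by its operator norm and the $\chi$-part by its row sums:
$$\begin{aligned}
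|\langle1_A,(g-g_i)1_A\rangle|&=|\langle1_A-f,\,g(1_A+f)\rangle|\\
&=O\big(\lambda\sqrt q\,(\sqrt{F_i}+q)+\sigma^2(F_i+q^2)\big).
\end{aligned} \tag{16}$$

Finally, put $\Delta\triangleq\sum_{i<n}\ln(1+b_i)-\binom n2\langle1_A,g1_A\rangle$. We always have $|\Delta|=O(s^2\Lambda q)=o(1)$. Since $\sum_im_i=\binom n2$, relations (13), (15) and (16) give
$$\tilde{\mathbb E}|\Delta|=O\Big((c+L)q^2+s^3\Lambda^2q+cq\big(\sqrt{L/s}+\sqrt q\big)+\frac{L^2}sq\Big)=o(cq).$$
Thus $\ln\tilde{\mathbb E}e^\Delta=o(cq)$, and the lemma follows from (14). ∎

**Step 5: the contradiction.** Let $A$ be a test, and let $\pi^\pm$ be the probability that it is negative under $Q^\pm$. If $A$ is empty, then $\pi^+=\pi^-$.

Suppose that $0<q\le8\ln s/(\delta s)$. For $Q^-$ we have $\mu(\rho_01_A)=q+\frac{3c}s(q'-q\mu(\Gamma))$. In Lemma 3 for $Q^+$, replacing $\binom{s+c}2$ by $\binom s2$ changes the result by $O(sc\Lambda q)=o(cq)$. Hence, by (6),
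$$\begin{aligned}
\ln\frac{\pi^+}{\pi^-}&=-cq+3c\big(q'-q\mu(\Gamma)\big)+(1-\delta)\binom s2\langle1_A,d1_A\rangle+o(cq)\\
&\ge c\Big(-q+3q'-\frac{\delta q}2+(1+\delta)(q-2q')\Big)-o(cq)\\
&\ge\Big(\frac\delta2-o(1)\Big)cq>0.
\end{aligned}$$
If instead $q>8\ln s/(\delta s)$, then $\pi^-\le e^{-\delta qs/2}\le s^{-4}$ by (11). Summing over the $N\le s^3$ tests, we obtain
$$\mathbb E_{Q^+}W\le\mathbb E_{Q^-}W+o(1). \tag{17}$$

On the other hand, consider the sequences without repetitions on which the rule errs. By (1), they have $\mu^{\otimes n}$-measure at most $\varepsilon$. By Lemma 2, their $Q$-probability is $o(1/N)$. By (11), a repetition has $Q$-probability $O(s^2(1+L/c)/t)$, which is also $o(1/N)$ by (2). Therefore
$$Q^-\{W>T\}=o(1/N),\qquad Q^+\{W\le T\}=o(1/N).$$
Since $W$ is an integer in $[0,N]$, we get $\mathbb E_{Q^-}W\le T+o(1)$ and $\mathbb E_{Q^+}W\ge T+1-o(1)$. This contradicts (17) and proves Theorem 1. ∎

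### B. Proof of Theorem 2

In this proof the defectives are sampled independently from the uniform measure $\mu$. Since $t\ge(s+c)^2/\varepsilon$, both error probabilities remain at most $2\varepsilon$. All implied constants are absolute and do not depend on $\varepsilon_0$.

*Claim (a).* Put $h=\lfloor s/2\rfloor$, $c'=s+c-2h\le2c$ and $k=\lfloor h/c'\rfloor$. For large $K_0$ we have $k\ge s/(5c)$. Let $D(\mathcal S)\triangleq T+1-W(\mathcal S)$.

Let $G(\mathcal S)$ be the largest integer $u$ such that $c'$ fresh samples raise $W(\mathcal S)$ by at least $u$ with probability at least $1-\sqrt\varepsilon$. Enlarging $\mathcal S$ can only decrease $G(\mathcal S)$.

Let $\mathcal A$ and $\mathcal B$ be independent sequences of $h$ samples. We make three observations.

1. By the error bound under $H_0$, we have $D(\mathcal A\cup\mathcal B)>0$ except with probability $2\varepsilon$.
2. By the error bound under $H_1$ and Markov's inequality, $G(\mathcal A\cup\mathcal B)\ge D(\mathcal A\cup\mathcal B)$ except with probability $2\sqrt\varepsilon$.
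3. Add the first $kc'$ samples of $\mathcal B$ to $\mathcal A$ in $k$ batches of size $c'$. Except with probability $\sqrt\varepsilon$, a given batch raises $W$ by at least the current value of $G$, and so by at least $G(\mathcal A\cup\mathcal B)$. Except with probability $2\sqrt\varepsilon$, at least $k/2$ batches do so.

Together they show that, with probability at least $1-6\sqrt\varepsilon$,
$$0<D(\mathcal A\cup\mathcal B)\le\frac2k\,D(\mathcal A)\le\frac{10c}s\,D(\mathcal A). \tag{18}$$
Let $m=\lfloor\varepsilon^{-1/4}/3\rfloor$. By the union bound, there are $\mathcal A_1,\dots,\mathcal A_m$ such that (18) holds for all ordered pairs with distinct indices.

The number $D(\mathcal A_i\cup\mathcal A_l)$ equals $T+1-N$ plus the inner product of the two indicator vectors of negative tests. So the matrix with entries $D(\mathcal A_i\cup\mathcal A_l)/D(\mathcal A_i)$ has rank at most $N+1$. Since $L\ge9\ell$ and $K_0$ is large, we have $m\ge(s/c)^2$ and $\ln m\ge L/5$. Proposition 2 with $\alpha=10c/s$ proves (a).

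*Claim (b).* We may assume $N\le(s/c)^2$. Fix an absolute constant $\alpha\in(0,1/4]$ with $C_1\sqrt\alpha\le1/2$, and put $k=\lfloor\alpha s/(10\ell)\rfloor$. For large $K_0$ we have $\max\{c,10\}\le k\le s/2$.

*Removing large tests.* With probability at least $3/4$, the first $s-k$ samples hit every test of measure above $5\ell/s$. With probability at least $1/2$, the two conditional error probabilities given these samples sum to at most $8\varepsilon$. Fix samples with both properties, delete the tests that they hit, and lower $T$ accordingly. Every remaining test has measure at most $\alpha/(2k)$. Let $W_i$ be the number of remaining tests hit by $i$ further samples.

*Removing heavy columns.* Call the $\lceil t/k\rceil$ columns of largest remaining weight *heavy*. Let $\nu$ be the uniform measure on the other columns, and let $w$ be their largest weight. Put $q_j\triangleq\nu(A_j)\le\alpha/k$ and $\bar w\triangleq\sum_jq_j$.

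A sequence of at most $2k$ samples from $\mu$ avoids the heavy columns with probability $\Omega(1)$. So the error probabilities under $\nu$ are $O(\varepsilon_0)$. In particular, $\bar w>0$ for small $\varepsilon_0$. Put $u\triangleq2c\bar w/\varepsilon_0$. Since $\mathbb E_\nu(W_{k+c}-W_{k-1})\le2c\bar w$, Markov's inequality gives
$$\Pr\nolimits_\nu\{T-u<W_{k-1}\le W_k\le T\}\ge1-O(\varepsilon_0). \tag{19}$$

We claim that $w\le2u$. With probability $\Omega(1)$, exactly one of $k$ samples from $\mu$ is heavy. Given this, the other samples are independent with law $\nu$, and they hit any given test of the heavy column with probability at most $\alpha$. So, with probability at least $1/2$, the heavy column adds at least $w/2$ to their weight. If $w>2u$, then (19) makes the error probability under $H_0$ at least an absolute constant. This is impossible for small $\varepsilon_0$.

*A fourth moment bound.* From now on all samples $\xi_i$ have law $\nu$. Put $v^2\triangleq\operatorname{Var}W_k$. We show that
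$$\big(\mathbb E(W_k-\mathbb EW_k)^4\big)^{1/4}=O(v+w). \tag{20}$$
Let $f_j=1_{A_j}-q_j$, and let $Z_j^{(i)}$ indicate that the first $i$ samples miss $A_j$. For $i+r\le k$ define
$$M_r^{(i)}\triangleq\sum_jZ_j^{(i)}(1-q_j)^{k-r-i}f_j^{\otimes r}\in L^2(\nu^{\otimes r}).$$
Then $M_0^{(k)}$ is the number of negative tests, and
$$M_r^{(i+1)}-M_r^{(i)}=-M_{r+1}^{(i)}(\xi_{i+1},\cdot).$$
This is a martingale difference. Its conditional second moment is $\|M_{r+1}^{(i)}\|^2$, and its norm is at most $2w(\alpha/k)^{r/2}$.

Put $a_r=k^{r/2}\|M_r^{(0)}\|$ and $B_r=k^{r/2}\max_i(\mathbb E\|M_r^{(i)}\|^4)^{1/4}$, with $B_{k+1}=0$. By Proposition 3, the left-hand side of (20) is at most $C_1(B_1+2w)$, and
$$B_r\le a_r+C_1\big(B_{r+1}+2w\alpha^{r/2}\big),\qquad1\le r\le k. \tag{21}$$
Furthermore,
$$a_r^2=\sum_{j,l}\big((1-q_j)(1-q_l)\big)^{k-r}\big(k\langle f_j,f_l\rangle_\nu\big)^r. \tag{22}$$
Here $|k\langle f_j,f_l\rangle_\nu|\le\alpha$ and $(1-q_j)^k\ge1/2$. Hence $a_r^2\le4\alpha^{r-2}a_2^2$ for $r\ge2$. Expanding $Z_j^{(k)}=\prod_i(1-q_j-f_j(\xi_i))$ into orthogonal terms gives
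$$v^2=\sum_{r\ge1}\binom kr\|M_r^{(0)}\|^2\ge a_1^2+\frac{a_2^2}4. \tag{23}$$
Iterating (21) and using $C_1\sqrt\alpha\le1/2$, we obtain (20).

*End of the proof.* Suppose that $v\ge u$. Then $w\le2v$. By (20) and the Paley–Zygmund inequality, two independent copies of $W_k$ differ by at least $v$ with probability $\Omega(1)$. This contradicts (19) for small $\varepsilon_0$, so $v<u$.

Now keep only the terms $j=l$ in (22) for $r=2$. By (23) and the Cauchy–Schwarz inequality,
$$\frac{4c^2\bar w^2}{\varepsilon_0^2}>v^2\ge\frac{k^2}{64}\sum_jq_j^2\ge\frac{k^2\bar w^2}{64N}.$$
Thus $N\ge\varepsilon_0^2k^2/(256c^2)$, which proves (b). The last assertion of the theorem follows from (a) if $L\ge9\ell$, and from (b) otherwise. ∎

### C. Proof of Theorem 3

Split $N=wm$ rows into $w$ blocks of size $m$. Each column receives a single $1$ in each block, at a uniformly random position, with all choices independent. It suffices to bound the sum of the two error probabilities averaged over this ensemble. Put $n=s+c$.

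*Claim (a).* Let $w$ and $m$ be the first and second factors in the statement, and let $T=ws$. No error is possible under $H_0$.

Expose the ones of $n$ columns in turn, and let $Y$ count those that fall into an already occupied row. Then $W=wn-Y$, so an error under $H_1$ means $Y\ge wc$. Whatever happened before, a one of the $i$th column falls into an occupied row with probability at most $(i-1)/m$. Therefore
$$\mathbb E\,r_*^Y\le\exp\Big((r_*-1)\frac wm\binom n2\Big)\le\exp\Big(wc\,\frac{r_*-1}{r_*}\Big).$$
By Markov's inequality, $\Pr\{Y\ge wc\}\le\exp(-wc\,I(r_*)/r_*)\le\varepsilon$.

*Claim (b).* Fix $\delta>0$, and take $w=1$ and $N=\lceil4(1+\delta)s^2L/c^2\rceil$. The assumptions give $c\ll s\ll N$. The mean weights of $s$ and of $n$ columns differ by at least $c(1-n/N)=(1-o(1))c$. Let $T$ be the integer part of their midpoint.

For $n'\in\{s,n\}$, expose $n'$ columns in turn. The $i$th increment of the Doob martingale of the weight is $(1-1/N)^{n'-i}$ times the conditionally centered indicator that the $i$th column occupies a new row. Its absolute value is at most $1$, and its conditional variance is at most $(i-1)/N$.

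Apply Proposition 1 with
$$b=1,\qquad u=(1-o(1))\frac c2,\qquad v=\frac{n^2}{2N}=(1+o(1))\frac{c^2}{8(1+\delta)L}.$$
Since $L\ll c$, we have $u\ll v$. So each average error probability is at most $e^{-(1+\delta-o(1))L}$, which is eventually below $\varepsilon/2$. As $\delta$ is arbitrary, (b) follows. ∎

## VII. Conclusion

For small errors, large $s/c$ and large populations, no testing matrix improves the bound $O(s^2L/c^2)$ of [4] for the weight decision rule by more than a factor $O(\ln^3(s/c))$. Under the assumptions (2), we found the optimal leading constant: it is $3.088\ldots$ for $L\gg c$ and $4$ for $L\ll c$.

Several questions remain open. We have not determined the constant when $L$ and $c$ have the same order, or outside the range (2). The missing cases include fixed $\varepsilon$ and the limit $\varepsilon\to0$ with $s$ fixed, where we also do not know whether the logarithmic factors in Theorem 2 can be removed. It would also be interesting to know whether a threshold rule with arbitrary signed coefficients can use substantially fewer tests.
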